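# Recovering Balanced Clusters via Imbalanced Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection pursuit finds a small cluster from fewer samples than a large one. We ask whether a small cluster also helps to find the large ones, and answer this for well-separated Gaussian mixtures with affinely independent means and an unknown shared covariance. Two balanced clusters in dimension $d$ are believed to require about $d^2$ samples in polynomial time. We show that a third cluster of weight $d^{-1/4}$ lowers this to $\widetilde O(d^{5/4})$. If its weight $p$ is polynomially smaller, there is a sharp threshold: a spectral algorithm succeeds with $(1+\epsilon)d/p$ samples, while low-degree polynomials fail with $(1-\epsilon)d/p$. For any $K\ge3$ weights $\pi_1\ge\dots\ge\pi_K\ge d^{-1/2}$, we give an algorithm and a matching low-degree lower bound for the sample size
$$\max_{2\le J\le K}\ \min\Big\{d^{3/2}\pi_J,\ \frac{d}{\pi_{J+1}+\dots+\pi_K}\Big\}.$$
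The lower bounds follow from a cumulant inequality for estimation in models with a hidden non-Gaussian subspace.

## 1. Introduction

Projection pursuit [9] searches for low-dimensional views of a dataset in which its structure is visible. For a Gaussian mixture with a shared covariance, the best view is Fisher's discriminant subspace. It can be estimated without labels from kurtosis matrices [16], third moments [13, 17] or reweighted covariances [2].

In high dimension this task appears to have a statistical-to-computational gap. Two balanced clusters can be separated from $\widetilde O(d)$ samples by exhaustive search. Spectral methods need about $d^2$ samples, and low-degree polynomials do no better [5, 14]. Skewness makes the problem easier [6]. Eppert, Mukherjee and Ghoshdastidar [7] studied two clusters of weights $p$ and $1-p$ with $p>d^{-1/2}$. They showed that gradient ascent succeeds with $\widetilde O(d^2p^2)$ samples, and gave a low-degree lower bound of $\widetilde\Omega(d^{3/2}p)$.

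The real datasets in [7] have many classes. The authors explain their results on these data by noting that each class, viewed against all the others, is an imbalanced cluster. This explanation treats the clusters one at a time and offers no help with the large ones. It leads to the following question.

*Does the presence of an easy, imbalanced cluster change the number of samples needed to find the balanced ones?*

We are not aware of earlier work on this question. In general guarantees such as that of Brubaker and Vempala [2], a small weight appears only as a cost.

### 1.1. Our Contributions

We show that it does, and we determine by how much. With $n$ samples, third moments reveal every cluster of weight below roughly $n/d^{3/2}$. Once these clusters together contain more than $d$ samples, they determine the within-cluster covariance up to a constant factor. All remaining clusters can then be read off from its smallest eigenvectors (Theorem 1).

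We also show that low-degree polynomials cannot improve on this procedure (Theorem 2). Suppose the small clusters contain at most $(1-\epsilon)d$ samples. Then even their true labels only reduce the problem to one of the same kind in dimension about $\epsilon d$.

The lower bounds in [5, 7, 14] concern testing against a Gaussian. They cannot give this result, because the small clusters make testing easy. We instead extend the cumulant method of Schramm and Wein [19] from additive Gaussian noise to planted vector models, where the noise is absent from an unknown subspace (Lemma 1). The extension holds for any bounded planted signal of any dimension.

### 1.2. Document Structure

Section 2 gives the model, the algorithm and its sample complexity. Section 3 gives the lower bounds, and Section 4 compares the results with earlier ones. All proofs are in the appendices.

## 2. Main Results

Asymptotics are for $d\to\infty$. The notation $\widetilde O,\widetilde\Omega$ hides powers of $\log d$, and $\|\cdot\|$ is the Euclidean or operator norm. We fix $\epsilon\in(0,1)$. The weights satisfy $\pi_1\ge\dots\ge\pi_K\ge1/d$ with $2\le K\le\sqrt d$. We write
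$$\tau_j=\pi_j+\dots+\pi_K,\qquad \tau_{K+1}=0,\qquad d/0=\infty .$$

### 2.1. Setup

Consider the functions on $[K]$ with mean zero under $\pi$, and identify this subspace of $L^2(\pi)$ with $\mathbb R^{K-1}$. Let $s_k$ be the function $\mathbf 1_{\{k\}}/\pi_k-1$. Then
$$\langle s_j,s_k\rangle=\frac{\mathbf 1\{j=k\}}{\pi_j}-1,\qquad \sum_k\pi_ks_k=0,\qquad \sum_k\pi_ks_ks_k^\top=I. \tag{1}$$

**Definition 1 (Planted Clusters).** A sample is
$$x=\mu+A\big(\Gamma s_z+(I_d-\Gamma\Gamma^\top)^{1/2}g\big),$$
where $z\sim\pi$ and $g\sim\mathcal N(0,I_d)$ are independent. The vector $\mu$, the invertible matrix $A$ and the matrix $\Gamma\in\mathbb R^{d\times(K-1)}$ are unknown, and $(1-\sigma^2)I\preceq\Gamma^\top\Gamma\preceq I$. We write $\mu_k=\mathbb E[x\mid z=k]$.

These are exactly the full-dimensional Gaussian mixtures with a shared covariance whose *overlap*, in the sense of [2], is at most $\sigma^2$. If $\mu=0$, $A=I$ and $\sigma=0$, then the projection in the direction of $\mu_k$ has the Imbalanced Clusters law $\mathcal B(\pi_k)$ of [7]. The case $K=2$ is then their model.

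**Definition 2 (Isolation).** A matrix $W$ *isolates* cluster $j$ if $\|W(\mu_j-\mu_k)\|\ge3$ for all $k\ne j$, and a fresh sample satisfies $\|W(x-\mu_z)\|\le1/2$ with probability at least $1-d^{-10}$.

If $W$ isolates all clusters, then with high probability two fresh samples share a cluster exactly when their projections are within distance $1$.

### 2.2. Two-Step Algorithm

The first step finds the clusters of weight at most a parameter $t$.

**Algorithm 1: Skewness Projection** $(t,n_1)$

1. Compute the empirical mean and covariance of $n_1$ samples, and use them to whiten all later samples. Denote whitened samples by $w$.
2. For $\ell=1,2$, draw $n_1$ fresh pairs $(w_i,w_i')$ and form the $d\times d^2$ matrix
$$\hat S_\ell=\frac1{2n_1}\sum_{i}(w_i-w_i')(w_i\otimes w_i-w_i'\otimes w_i')^\top .$$
3. Let $\Pi$ project onto the eigenvectors of $\hat M=\frac12(\hat S_1\hat S_2^\top+\hat S_2\hat S_1^\top)$ with eigenvalue above $1/(200t)$.
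4. Return $W_1=21\sqrt t\,\Pi$.

The second step uses these clusters to estimate the covariance.

**Algorithm 2: Two-Step Projection** $(t,n_1,n_2,K)$

1. Run Algorithm 1.
2. Draw $n_2$ fresh samples, and join two of them if $\|W_1(w_a-w_b)\|\le1$.
3. Keep the connected components with at most $1.1\,tn_2$ samples. Let $\hat\Sigma$ be their pooled within-component sample covariance.
4. Let $Q$ project onto the $K-1$ eigenvectors of $\hat\Sigma$ with the smallest eigenvalues. Return $W_2=3Q$.

Both outputs act on whitened samples, and both algorithms run in polynomial time.

The ingredients have precedents. Singular vectors of the third moment are used in [13], and unfolded tensors and their debiased Gram matrices in [15, 18]. Estimating the within-cluster covariance from nearby points goes back to Art, Gnanadesikan and Kettenring [1].

### 2.3. Sample Complexity Bounds

**Theorem 1.** *Assume $\sigma^2(K+\log d)=o(1)$, and let $j$ be any index with $\pi_j\le1/3$. Set*
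$$t=\pi_j,\qquad \Lambda=\max\{\sqrt d,1/\pi_K\},\qquad n_1=\lceil \Lambda td\log^{10}d\rceil,\qquad n_2=\lceil(1+\epsilon)d/\tau_j\rceil .$$
*With probability $1-o(1)$:*

1. *$W_1$ isolates every cluster of weight at most $1.2\,t$, using $5n_1$ samples.*
2. *$W_2$ isolates every cluster, using $5n_1+n_2$ samples.*

The sample size in part 2 does not depend on how the mass is divided among the larger clusters.

### 2.4. Application of Theorem 1 to a Balanced Pair and a Rare Cluster

**Corollary 1.** *Let $\pi=(\frac{1-p}2,\frac{1-p}2,p)$ with $p=d^{-\gamma}$ for a fixed $\gamma\in(0,1)$, and let $\sigma^2\log d=o(1)$. With probability $1-o(1)$, Algorithm 2 isolates all three clusters using*
$$\widetilde O(d^{3/2}p)\ \text{ samples if }\gamma\le\tfrac14,\qquad (1+\epsilon)\,d/p\ \text{ samples if }\gamma>\tfrac14 .$$

As the third cluster shrinks, the exponent falls from $3/2$ to $5/4$. It then rises towards $2$, its value for the balanced pair alone.

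### 2.5. Application of Theorem 1 to General Weights

Define
$$n^*=\max_{2\le J\le K}\min\{d^{3/2}\pi_J,\ d/\tau_{J+1}\}.$$

**Corollary 2.** *Let $d^{-1/2}\le\pi_K\le1/3$ and $\sigma^2(K+\log d)=o(1)$. With suitable parameters and $\widetilde O(n^*)$ samples, one of the two algorithms isolates all clusters with probability $1-o(1)$.*

The condition $\pi_K\le1/3$ is automatic for $K\ge3$. Here are two examples.

- **Equal weights.** We get $n^*=d^{3/2}/K$, so more clusters need fewer samples in total.
- **Power laws.** Let $\pi_k\propto k^{-\rho}$, with $K$ as large as $\pi_K\ge d^{-1/2}$ allows. For fixed $\rho>1$, the maximum is at $J\asymp d^{1/(4\rho-2)}$, and $n^*\asymp d^{1+(\rho-1)/(4\rho-2)}$. This exponent is always below $5/4$. For Zipf's law $\rho=1$, Theorem 1 with $j=\lceil K/2\rceil$ needs only $\widetilde O(d)$ samples, although the largest clusters have weight of order $1/\log d$.

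## 3. Statistical Computational Lower Bounds for Planted Clusters

Failure of polynomials of polylogarithmic degree is standard evidence that a noisy statistical problem is computationally hard [10, 19]. We use the estimation version of this framework.

### 3.1. A Cumulant Bound for Hidden Subspaces

Multigraphs may have loops, and a loop adds two to the degree. For a multigraph $\alpha$ on $[n]$, let $|\alpha|$ be its number of edges and $\alpha!$ the product of the factorials of its edge multiplicities. Let $(q)_e=q(q-1)\cdots(q-e+1)$.

**Lemma 1.** *Let $Y\in\mathbb R$ and $Z\in\mathbb R^{n\times r}$ be bounded and jointly distributed. Let $G\in\mathbb R^{n\times q}$ and $G'\in\mathbb R^{n\times r}$ be standard Gaussian, and let $O$ be a Haar orthogonal matrix of size $r+q$. Assume $(Y,Z),G,G',O$ are independent, and put $X=[Z,G]\,O$.*

*Let $\zeta_1,\dots,\zeta_n$ be the rows of the complex matrix $Z+\mathrm iG'$. Let $\kappa_\alpha$ be the joint cumulant of $Y$ and the variables $\zeta_a^\top\zeta_b$, one for each edge $ab$ of $\alpha$. If $D\le q$, then every polynomial $f$ of degree at most $2D$ satisfies*
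$$\big(\mathbb E[Yf(X)]\big)^2\le\mathbb E[f(X)^2]\sum_{|\alpha|\le D}\frac{\kappa_\alpha^2}{\alpha!\,(q)_{|\alpha|}} .$$

The imaginary part cancels the moments that the signal shares with a Gaussian. The proof uses the Jensen argument of [19], applied to clustering with known covariance in [8]. It also uses Hermite-corrected graph polynomials, as in [3, 12]. We do not need these polynomials to be nearly orthogonal, because a one-sided bound on their Gram matrix is enough.

### 3.2. Recovering the Common Clusters

**Problem 1.** In Definition 1, let $\mu=0$, $A=I$ and $\Gamma=\sqrt{1-\sigma^2}\,U$, where $U$ is uniformly random with orthonormal columns. Fix $2\le J\le K$. Call clusters $1,\dots,J$ *common* and the others *rare*. We observe $n$ samples and two further test samples conditioned to be common. The goal is to estimate a given real function $Y$ of the two test labels.

For example, $Y$ may indicate that the test samples share a cluster, or that the first lies in cluster $1$.

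An *assisted estimator of degree $D$* is told which samples are rare, together with their labels. It may depend arbitrarily on the rare samples. It must be a polynomial of degree at most $D$ in the coordinates of the remaining samples. Every ordinary polynomial of degree $D$ is such an estimator.

**Theorem 2.** *Let $\sigma\in[0,1)$, let $D=D(d)\to\infty$ be an integer, and suppose*
$$D^{17}d\ \le\ n\ \le\ \min\Big\{\frac{d^{3/2}\pi_J}{D^{17}},\ (1-\epsilon)\frac d{\tau_{J+1}}\Big\}.$$
*Then, uniformly over $Y$ and over assisted estimators $f$ of degree $D$,*
$$\mathbb E(f-Y)^2\ge(1-o(1))\operatorname{Var}(Y). \tag{2}$$
*If $J=2$ and $\pi_1=\pi_2$, then $d^{3/2}\pi_J$ may be replaced by $d^2\pi_J^2$.*

Thus no such estimator does asymptotically better than a constant.

**Corollary 3.**

1. *Let $D\to\infty$ and $n^*\ge D^{34}d$, and let $J$ attain the maximum in $n^*$. Then (2) holds for all $n\le n^*/D^{17}$.*
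2. *In the setting of Corollary 1 with $\gamma>1/4$, let $J=2$. There is $c=c(\gamma)>0$ such that (2) holds with $D=\lfloor d^c\rfloor$ for all $n\le(1-\epsilon)d/p$.*

With polylogarithmic $D$, part 1 matches Corollary 2 up to logarithms, unless $n^*$ is already $\widetilde O(d)$. Part 2 matches Corollary 1 including the constant.

**Remark 1.** Theorem 2 is not a lower bound against all efficient algorithms. Lattice methods solve the two-cluster problem when $\sigma$ is zero or exponentially small [21], and other exceptions to low-degree predictions are known [11]. Both of our theorems hold at inverse polynomial noise levels, where lattice methods are not known to work.

## 4. Comparison to Other Methods

The comparison here is theoretical, and we report no experiments. The table omits logarithmic factors, except in the row with explicit constants.

| Weights | Algorithm | Low-degree bound | Source |
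|---|---|---|---|
| $(\frac12,\frac12)$ | $d^2$ | $d^2$ (testing) | [5, 14] |
| $(1-p,p)$ | $d^2p^2$ | $d^{3/2}p$ (testing) | [7] |
| Balanced pair and $p=d^{-\gamma}$, $0<\gamma\le\frac14$ | $d^{3/2}p$ | $d^{3/2}p$ | Corollaries 1, 3 |
| Balanced pair and $p=d^{-\gamma}$, $\frac14<\gamma<1$ | $(1+\epsilon)d/p$ | $(1-\epsilon)d/p$ | Corollaries 1, 3 |
| Any $\pi$ with $d^{-1/2}\le\pi_K\le\frac13$ | $n^*$ | $n^*$, unless $n^*=\widetilde O(d)$ | Corollaries 2, 3 |

For $K=2$, the last row meets the lower bound of [7]. The algorithm of [2] allows unequal covariances, which ours does not. It requires overlap $\widetilde O(\pi_K^3K^{-3})$, and its stated sample size is a polynomial in $d$ and $1/\pi_K$.

## 5. Conclusion

When clusters share a covariance, the cost of finding one depends on the weights of the others. Small clusters are found from their skewness, and they reveal the rest once they supply $d$ samples. Low-degree polynomials cannot do substantially better.

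The general formula is proved for $\pi_K\ge d^{-1/2}$, the range considered in [7]. It remains open to extend it to all weights and to remove $K$ from the condition on $\sigma$.

## Appendix A. Proofs in Section 2

We work under the assumptions of Theorem 1. The letters $C,c$ denote positive absolute constants, and $\|\cdot\|_{\psi_1}$ is the sub-exponential norm. Put
$$L=\log d,\qquad \delta=\frac1{L\sqrt{\Lambda t}} .$$
Since $\Lambda t\ge1$, we have $\delta\le1/L$ and $d\le n_1\le d^3$ for large $d$. Also $K\le\Lambda\le d$ and $\|s_k\|^2\le\Lambda$. Sample averages are controlled by Lemma 8 in Appendix C.

Conditional on the first batch, a whitened sample has the form
$$w=m+\Theta s_z+\xi,\qquad \xi\sim\mathcal N(0,\Sigma)\text{ independent of }z .$$
Let $V=\Theta\Theta^\top+\Sigma$ be its covariance. Let $P$ project onto the range of $\Theta$, and let $P^\perp=I-P$.

**Lemma 2 (Whitening).** *With probability $1-o(1)$:*

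1. *$\|m\|\le\delta$, $\|V-I\|\le\delta$ and $\|\Theta^\top\Theta-I\|=o(1)$.*
2. *$v^\top\Sigma v\le2\sigma^2\|v\|^2$ for every $v$ in the range of $V^{-1}\Theta$.*
3. *$\|\Sigma^{1/2}P\|\le C(\sigma+\delta)$.*

**Proof.** The vector $y=A^{-1}(x-\mu)$ is centered and isotropic. Apply Lemma 8 with $a=b=(1,y)$. The expected error is at most $CL^3\sqrt{d/n_1}\le C\delta/L$. So with probability $1-o(1)$, the empirical mean $\bar y$ and covariance $\hat C$ are within $o(\delta)$ of $0$ and $I$. Part 1 follows because $w=O\hat C^{-1/2}(y-\bar y)$ for an orthogonal matrix $O$.

The same formula gives $\Theta^\top V^{-1}\Theta=\Gamma^\top\Gamma=:R$. For $v=V^{-1}\Theta u$,
$$v^\top\Sigma v=u^\top(R-R^2)u\le\sigma^2u^\top Ru=\sigma^2v^\top Vv,$$
which proves part 2. A unit vector $v$ in the range of $\Theta$ is within $2\delta$ of $V^{-1}v$, and $\|\Sigma\|\le2$. This proves part 3. $\square$

From now on we condition on a first batch satisfying Lemma 2. Define
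$$N=\sum_ks_ks_k^\top,\qquad S_0=\mathbb E\big[(w-m)\big((w-m)^{\otimes2}\big)^\top\big],\qquad M=S_0S_0^\top,\qquad H=M+I/t .$$

**Lemma 3 (Expectation).** *The matrix $S=\mathbb E\hat S_\ell$ satisfies $\|S-S_0\|\le4\delta$. Moreover $P^\perp M=0$, $\operatorname{tr}N^{-1}\le1$, and*
$$\Theta N\Theta^\top\preceq(1+o(1))(M+2I)\preceq2H. \tag{3}$$

**Proof.** We have $S=\operatorname{Cov}(w,w\otimes w)$. Expanding around $m$ gives $\|S-S_0\|\le2\|V\|\|m\|\le4\delta$.

Third central moments add over independent summands. Hence $S_0=\Theta T(\Theta\otimes\Theta)^\top$ with $T=\sum_k\pi_ks_k(s_k\otimes s_k)^\top$, and so $P^\perp M=0$. By (1),
$$TT^\top=\sum_{i,k}\pi_i\pi_k\langle s_i,s_k\rangle^2s_is_k^\top=\sum_k(1-2\pi_k)s_ks_k^\top=N-2I .$$
Since $\Theta^\top\Theta=I+o(1)$, we get $\Theta(N-2I)\Theta^\top\preceq(1+o(1))M$. This gives (3), as $1/t\ge3$.

Finally, $s_ks_k^\top\preceq N$ implies $\operatorname{tr}N^{-1}=\sum_k\pi_ks_k^\top N^{-1}s_k\le1$. $\square$

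The eigenvalues of $M$ can have very different sizes, so we measure the error of $\hat M$ relative to $H$.

**Lemma 4 (Concentration).** *With probability $1-o(1)$,*
$$\|H^{-1/2}(\hat M-M)H^{-1/2}\|\le\eta:=C/L .$$

**Proof.** Let $\Psi=w\otimes w-w'\otimes w'$ and $P_2=I-P^\perp\otimes P^\perp$. We first record three bounds.

(a) *We have $\|\mathbb E\Psi\Psi^\top\|\le C\Lambda$.* Let $B$ be symmetric with $\|B\|_F=1$, and put $u=m+\Theta s_z$. Then $\|u\|^2\le C\Lambda$ and $\mathbb E\|Bu\|^2\le C$. In the expansion
$$w^\top Bw=u^\top Bu+2u^\top B\xi+\xi^\top B\xi,$$
the three terms therefore have variances at most $C\Lambda$, $C$ and $C$.

(b) *The $\psi_1$ norms of $\|\Psi\|$ and $\|P_2\Psi\|$ are at most $Cd$ and $C\sqrt{\Lambda d}$.* Indeed, $\|P_2(w\otimes w)\|\le2\|Pw\|\|w\|$. The sub-Gaussian norms of $\|Pw\|$ and $\|w\|$ are at most $C\sqrt\Lambda$ and $C\sqrt d$.

(c) *The vector $\Psi_0=(I-P_2)\Psi$ satisfies $\|\mathbb E\Psi_0\Psi_0^\top\|\le C$, and $\|R\Psi_0\|$ has $\psi_1$ norm at most $C\|R\|_F$ for every matrix $R$.* The vector $P^\perp w=P^\perp m+P^\perp\xi$ is Gaussian, so the first claim follows as in (a) with $u$ constant. The second follows from Gaussian hypercontractivity for quadratic polynomials.

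Call a matrix $R$ with at most $d^2$ rows *admissible* if
$$\|\mathbb E(R\Psi)(R\Psi)^\top\|\le C\Lambda\qquad\text{and}\qquad \big\|\,\|R\Psi\|\,\big\|_{\psi_1}\le C\sqrt{\Lambda d}.$$
By (a) and (b), both $d^{-1/4}I$ and $P_2$ are admissible. Any $R$ with $d$ rows and
$$\|RP_2\|\le3,\qquad \|R\|\le3d^{1/4} \tag{4}$$
is also admissible. To see this, write $R\Psi=(RP_2)P_2\Psi+R\Psi_0$. Then use (c), $\|R\|_F\le3d^{3/4}$ and $\Lambda\ge\sqrt d$.

Let $F_\ell=H^{-1/2}(\hat S_\ell-S)$. For a fixed admissible $R$, apply Lemma 8 with $a=\frac12H^{-1/2}(w-w')$ and $b=R\Psi$. Since $\|H^{-1}\|\le t$,
$$\mathbb E\|F_\ell R^\top\|\le CL^3\sqrt{t\Lambda d/n_1}\le CL^{-2}. \tag{5}$$
So with probability $1-o(1)$ we have $\|F_2\|\le d^{1/4}$ and $\|F_2P_2\|\le1$.

Also $\|H^{-1/2}S_0\|\le1$, so $\|H^{-1/2}S\|\le2$. On the event above, both $H^{-1/2}S$ and $H^{-1/2}\hat S_2$ therefore satisfy (4). Now
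$$H^{-1/2}(\hat S_1\hat S_2^\top-SS^\top)H^{-1/2}=F_1(H^{-1/2}\hat S_2)^\top+(H^{-1/2}S)F_2^\top .$$
Apply (5) to each term, conditioning on $\hat S_2$ in the first. By Markov's inequality, the sum has norm at most $1/L$ with probability $1-o(1)$. Replacing $SS^\top$ by $M$ costs at most $C\delta$ by Lemma 3. Symmetrizing does not increase the norm. $\square$

### A.1. Proof of Theorem 1

We use the following consequence of Gaussian concentration. A vector $\xi'\sim\mathcal N(0,\Omega)$ satisfies
$$\|\xi'\|^2\le C(\operatorname{tr}\Omega+L\|\Omega\|) \tag{6}$$
with probability at least $1-d^{-11}$.

**First step: distances between means.** Assume the event of Lemma 4. Put $\lambda=1/(200t)$ and $\hat H=\hat M+I/t$, so that
$$(1-\eta)H\preceq\hat H\preceq(1+\eta)H. \tag{7}$$
A unit vector $v$ in the kernel of $\Pi$ has $v^\top\hat Mv\le\lambda$. By (7), it has $v^\top Mv\le\lambda+o(1/t)$.

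Let $\pi_i\le1.2t\le0.4$ and $k\ne i$. Put $\Delta=\Theta(s_i-s_k)$ and $\omega=\|s_i-s_k\|^2$. Then
$$\omega=\frac1{\pi_i}+\frac1{\pi_k}\ge\max\Big\{\frac{25}6,\frac1{1.2t}\Big\}.$$
Since $(s_i-s_k)(s_i-s_k)^\top\preceq2N$, inequality (3) gives
$$\|(I-\Pi)\Delta\|^2\le4+2\lambda+o(1/t)\le(0.96+0.012+o(1))\,\omega .$$
As $\|\Delta\|^2=(1+o(1))\omega$, we obtain $\|\Pi\Delta\|^2\ge\omega/40\ge1/(48t)$. Thus $\|W_1\Delta\|^2\ge441/48>9$.

**First step: noise.** Let $\hat\lambda_1\ge\dots\ge\hat\lambda_r>\lambda$ be the retained eigenvalues, with unit eigenvectors $v_i$. Since $M$ has rank at most $K-1$, inequality (7) gives $r\le K-1$. By (7) and (3),
$$201\hat\lambda_i\ge\lambda_i(\hat H)\ge c\,\lambda_i(N),\qquad v_i^\top Hv_i\le C\hat\lambda_i .$$
Because $P^\perp M=0$, we have $\hat\lambda_iP^\perp v_i=P^\perp(\hat M-M)v_i$ and $P^\perp H^{1/2}=t^{-1/2}P^\perp$. Lemma 4 now gives $\hat\lambda_i^2\|P^\perp v_i\|^2\le\eta^2t^{-1}v_i^\top Hv_i$. Summing over $i$,
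$$\|\Pi P^\perp\|_F^2\le\frac{C\eta^2}t\sum_{i\le r}\frac1{\hat\lambda_i}\le\frac{C\eta^2}t\operatorname{tr}N^{-1}\le\frac{C\eta^2}t .$$
Apply (6) to $P\xi$ and to $\Pi P^\perp\xi$, using part 3 of Lemma 2. With probability at least $1-d^{-10}$,
$$\|\Pi\xi\|^2\le C(\sigma^2+\delta^2)(K+L)+C\eta^2L/t=o(1/t).$$
Here we used $\delta^2(K+L)\le2\Lambda\delta^2=2/(L^2t)$. Hence $\|W_1\xi\|=o(1)$, which proves part 1.

**Second step: the covariance.** With probability $1-o(1)$, all $n_2$ fresh samples satisfy $\|W_1\xi\|\le1/2$. Each cluster then lies in a single component. A cluster of weight at most $1.2t$ shares its component with no other cluster.

We have $tn_2\ge d\pi_j/\tau_j\ge d/K\ge\sqrt d$. By Chernoff's inequality, with probability $1-o(1)$:

- every cluster of weight at most $t$ has at most $1.1tn_2$ samples;
- every cluster of weight above $1.2t$ has more than $1.1tn_2$ samples;
- clusters $j,\dots,K$ together have at least $(1+\epsilon/2)d+K$ samples.

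On these events, the kept components are exactly the nonempty true clusters with at most $1.1tn_2$ samples. This collection of clusters depends only on the labels. Given the labels, its pooled sample covariance has the law of $\Sigma^{1/2}G^\top G\,\Sigma^{1/2}/\nu$. Here $G$ is a $\nu\times d$ standard Gaussian matrix and $\nu\ge(1+\epsilon/2)d$.

The singular values of $G$ lie within $\sqrt d+u$ of $\sqrt\nu$ with probability at least $1-2e^{-u^2/2}$ [4]. So there is $c_\epsilon>0$ such that, with probability $1-o(1)$,
$$c_\epsilon\Sigma\preceq\hat\Sigma\preceq5\Sigma .$$

**Second step: the projection.** By part 2 of Lemma 2 and the min-max principle, $\|Q\hat\Sigma Q\|\le10\sigma^2$. Hence $\|Q\Sigma Q\|\le10\sigma^2/c_\epsilon$. By (6), a fresh sample satisfies $\|W_2\xi\|=o(1)$ with probability at least $1-d^{-10}$.

Moreover, $Q\Theta\Theta^\top Q=Q(V-\Sigma)Q\succeq Q/2$. The matrix $Q\Theta$ maps $\mathbb R^{K-1}$ into the range of $Q$, which has the same dimension. All its singular values are therefore at least $1/\sqrt2$. For $i\ne k$,
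$$\|W_2\Theta(s_i-s_k)\|^2\ge\frac92\Big(\frac1{\pi_i}+\frac1{\pi_k}\Big)\ge18 .$$
This proves part 2. $\square$

### A.2. Proofs of Corollaries 1 and 2

For Corollary 1, apply Theorem 1 with $j=3$ and $\epsilon/2$. Then $n_1=\widetilde O(d^{3/2}p+d)$. If $\gamma>1/4$, this is $o(d/p)$. If $\gamma\le1/4$, then $d\le d/p\le d^{3/2}p$.

For Corollary 2 we have $\Lambda=\sqrt d$. Let $j\ge2$ be the smallest index with $d/\tau_{j+1}\ge d^{3/2}\pi_j$. Then $n^*\ge d^{3/2}\pi_j$. There are three cases.

- Suppose $j\ge3$. Then $\pi_j\le1/3$, and the term $J=j-1$ gives $n^*\ge d/\tau_j$. Apply part 2 of Theorem 1.
- Suppose $j=2$ and $\pi_2\le1/3$. By part 1, $W_1$ isolates clusters $2,\dots,K$, and hence also cluster $1$.
- Suppose $j=2$ and $\pi_2>1/3$. Then $n^*\ge d^{3/2}/3$, and part 2 with index $K$ uses $\widetilde O(d^{3/2})$ samples. $\square$

## Appendix B. Proofs in Section 3

For a real or complex matrix $X$ with rows $x_a$, write $m_\alpha(X)=\prod_{ab\in\alpha}x_a^\top x_b$. Edges are counted with multiplicity, and there is no complex conjugation.

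### B.1. Proof of Lemma 1

Averaging $f$ over $O$ preserves $\mathbb E[Yf]$ and does not increase $\mathbb E f^2$. So we may assume that $f$ is invariant under right multiplication by orthogonal matrices, and that $X=[Z,G]$. By the first fundamental theorem of invariant theory, $f$ is a linear combination of the $m_\alpha$ with $|\alpha|\le D$.

For a matrix $B$, define $h_\alpha(B)=\mathbb E\,m_\alpha(B+\mathrm i\Xi)$, where $\Xi$ is a standard Gaussian matrix of the same shape. This is a real invariant polynomial, equal to $m_\alpha$ plus terms of lower degree. By induction on the degree, we can write $f=\sum_{|\alpha|\le D}f_\alpha h_\alpha$.

Split each inner product between the two blocks of columns. With $\binom\alpha\beta=\alpha!/(\beta!(\alpha-\beta)!)$, this gives
$$h_\alpha([Z,G])=\sum_{\beta\le\alpha}\binom\alpha\beta h_{\alpha-\beta}(Z)\,h_\beta(G).$$
Consequently,
$$\mathbb E[f\mid G]=\sum_\beta c_\beta h_\beta(G),\qquad c_\beta=\sum_{\alpha\ge\beta}f_\alpha\binom\alpha\beta\,\mathbb E\,m_{\alpha-\beta}(\zeta).$$

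**The second moment.** Recall that $\mathbb E(x+\mathrm ig)^k=\mathrm{He}_k(x)$, the monic Hermite polynomial, for $g\sim\mathcal N(0,1)$. Expanding the inner products, $h_\beta(G)$ is a sum over colorings of the edges of $\beta$ by $[q]$. A coloring contributes $\prod_{a,l}\mathrm{He}_{k_{al}}(G_{al})$, where $k_{al}$ counts the half-edges of color $l$ at vertex $a$. In particular, $\mathbb E h_\beta(G)=0$ for $\beta\ne\emptyset$.

Consider the colorings in which all edges receive different colors. Each nonzero column of the array $(k_{al})$ then has sum two and specifies one edge. Such an array determines $\beta$ and arises from exactly $\beta!$ colorings. Each $\beta$ has $(q)_{|\beta|}/\beta!$ such arrays.

Distinct Hermite products are orthogonal and have norm at least one. Keeping only these arrays and using Jensen's inequality,
$$\mathbb Ef^2\ge\mathbb E\big(\mathbb E[f\mid G]\big)^2\ge\sum_\beta c_\beta^2\,\beta!\,(q)_{|\beta|}. \tag{8}$$

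**The correlation.** Since $G$ is independent of $(Y,Z)$, we have $\mathbb E[Yh_\alpha(X)]=\mathbb E[Ym_\alpha(\zeta)]$. Grouping the moment-cumulant formula by the block that contains $Y$ gives
$$\mathbb E[Ym_\alpha(\zeta)]=\sum_{\beta\le\alpha}\binom\alpha\beta\kappa_\beta\,\mathbb E\,m_{\alpha-\beta}(\zeta).$$
Hence $\mathbb E[Yf]=\sum_\beta c_\beta\kappa_\beta$. All these numbers are real, because $G'$ and $-G'$ have the same law. The Cauchy–Schwarz inequality and (8) finish the proof. $\square$

### B.2. Removing the Rare Clusters

Put $\tau=\tau_{J+1}$, $\theta=\tau/(1-\tau)$ and $t=\pi_J$. The common clusters have conditional weights $\pi_j'=(1+\theta)\pi_j\ge t$. Let $s_1',\dots,s_J'\in\mathbb R^{J-1}$ satisfy (1) for $\pi'$.

**Lemma 5.** *Condition on the set of rare samples and their labels, and suppose there are $n_R\le d-K$ of them. After further conditioning on variables independent of the common labels, an assisted estimator of degree $D$ is a polynomial of degree at most $D$ in a matrix $[Z,G]O$ as in Lemma 1. Here $q=d-K+1-n_R$, and $Z$ has $n+2-n_R$ independent rows $\sqrt{1+\theta}\,s'_{z_a}$ with $z_a\sim\pi'$.*

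**Proof.** A sample at noise level $\sigma$ can be generated as $\sqrt{1-\sigma^2}\,x+\sigma g$, where $x$ is a sample at noise level zero and $g\sim\mathcal N(0,I_d)$. By conditioning on these vectors $g$, we may assume $\sigma=0$. Then $x_a=O_0y_a$, where $O_0$ is Haar and $y_a=(s_{z_a},g_a)$ with $g_a\sim\mathcal N(0,I_{d-K+1})$.

Let $\bar s=\sum_{j\le J}\pi_j's_j$. Let $E\subseteq\mathbb R^{K-1}$ be the orthogonal complement of the span of the vectors $s_j-\bar s$, $j\le J$. For $j\le J<k$, equation (1) gives $\langle s_k,s_j\rangle=-1$ and $\langle\bar s,s_j\rangle=\theta$. Hence $E$ contains $\bar s$ and every rare $s_k$. For $i,j\le J$,
$$\langle s_i-\bar s,s_j-\bar s\rangle=\langle s_i,s_j\rangle-\theta=(1+\theta)\langle s_i',s_j'\rangle. \tag{9}$$

Let $F=E\oplus\operatorname{span}\{g_a:a\text{ rare}\}$, which contains every rare $y_a$. Condition on the rare $y_a$, on the restriction of $O_0$ to $F$, and on the projections of the common $y_a$ onto $F$. These projections do not depend on the common labels, since their component in $E$ is always $\bar s$.

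The rare samples are now fixed. Each common sample is a fixed vector plus the image under $O_0$ of its component in $F^\perp$. That component consists of $s_{z_a}-\bar s$ and $q$ independent standard Gaussian coordinates. The restriction of $O_0$ to $F^\perp$ is a uniformly random isometry onto the fixed space $(O_0F)^\perp$. Choosing orthonormal bases and using (9) proves the lemma. $\square$

### B.3. Bounding the Cumulants

Assume $\theta\le1$, and let $\zeta_a=\sqrt{1+\theta}\,s'_{z_a}+\mathrm ig_a'$ as in Lemma 1. Number the test samples $1$ and $2$ and call them *roots*. All other vertices of positive degree are *inner*. We use the convention $0^0=1$.

A *forest* will mean a set of edges that has no cycle after the two roots are identified. Let $\operatorname{cyc}(\beta)$ be $|\beta|$ minus the size of a largest forest in $\beta$.

**Lemma 6.** *If $\beta$ has $e\ge1$ edges and $v_2$ inner vertices of degree two, then*
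$$\big|\mathbb E[m_\beta(\zeta)\mid z_1,z_2]\big|\le\theta^{v_2}(4e)^{2e}\,t^{-\operatorname{cyc}(\beta)} .$$

**Proof.** By (1), we have $|\langle s_j',s_k'\rangle|\le1/t$ and $\sum_k\pi_k'|\langle s_j',s_k'\rangle|\le2$. Take any multigraph $\beta'$ with $e$ edges and independent labels at its vertices. Bound the edges outside a largest forest by $1/t$. Each tree of the forest contains at most one root, so we can integrate out inner leaves one at a time. This gives
$$\mathbb E\Big[\prod_{ab\in\beta'}|\langle s'_{z_a},s'_{z_b}\rangle|\ \Big|\ z_1,z_2\Big]\le2^e\,t^{-\operatorname{cyc}(\beta')}. \tag{10}$$

The product $m_\beta(\zeta)$ is the contraction, along the edges of $\beta$, of the independent tensors $\zeta_a^{\otimes\deg a}$. By Wick's formula, the average of such a tensor over $g_a'$ is a sum over partial matchings of the half-edges at $a$. An unmatched half-edge carries $\sqrt{1+\theta}\,s'_{z_a}$, and a matched pair carries $-I$. At an inner vertex of degree two we also average over $z_a$. This leaves the single term $(1+\theta)I-I=\theta I$, which we treat as a matched pair.

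By (1), $I=\mathbb E[s'_z\otimes s'_z]$ for a fresh label $z$. So each matched pair can be moved to a new vertex with its own label. The conditional moment is thus a sum of at most $(2e)^{2e}$ terms. Each term is a coefficient of modulus at most $\theta^{v_2}2^e$ times a moment bounded by (10).

Each multigraph $\beta'$ that occurs is obtained from $\beta$ by splitting vertices. A forest remains a forest under splitting, so $\operatorname{cyc}(\beta')\le\operatorname{cyc}(\beta)$. The lemma follows. $\square$

**Lemma 7.** *Let $\mathbb EY=0$. Suppose $\kappa_\alpha\ne0$, where $\alpha$ has $e\le D$ edges and $v$ inner vertices, $v_2$ of which have degree two. Then $e\ge1$, the multigraph $\alpha$ is connected after its roots are identified (ignoring isolated vertices), and no inner vertex has degree one. Moreover,*
$$|\kappa_\alpha|\le\mathbb E|Y|\,(4D)^{3e}\,\theta^{v_2}\,t^{v-e}.$$
*If $J=2$ and $\pi_1=\pi_2$, then all inner degrees are even.*

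**Proof.** We have $\kappa_\emptyset=\mathbb EY=0$. A joint cumulant vanishes when its arguments split into two independent groups, which gives connectivity. In particular, $\operatorname{cyc}(\alpha)=e-v$.

The cumulant is a sum over partitions of the $e+1$ variables. A partition with $b$ blocks contributes $(-1)^{b-1}(b-1)!$ times the product of the block moments. The moduli of these coefficients sum to at most $(e+1)^e$, since they count the ordered partitions in which the block of $Y$ comes first.

Since $\mathbb E\zeta_a=0$, a term vanishes if some inner vertex has degree one in some block. This excludes inner vertices of degree one in $\alpha$. It also forces both half-edges of an inner vertex of degree two into the same block.

A largest forest of $\alpha$ restricts to a forest in each block $\beta$, so $\sum_\beta\operatorname{cyc}(\beta)\le\operatorname{cyc}(\alpha)$. Apply Lemma 6 to each block, and recall that $Y$ depends only on $z_1,z_2$. We get
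$$|\kappa_\alpha|\le\mathbb E|Y|\,(e+1)^e(4e)^{2e}\,\theta^{v_2}\,t^{v-e},$$
which implies the stated bound.

If $J=2$ and $\pi_1=\pi_2$, then $\zeta_a$ and $-\zeta_a$ have the same law. Changing this sign at an inner vertex multiplies $\kappa_\alpha$ by $(-1)^{\deg a}$, so the degree must be even. $\square$

### B.4. Proof of Theorem 2

We may assume $\mathbb EY=0$. Put $\ell=3$ for the general statement and $\ell=4$ for the balanced one. The hypotheses read
$$D^{17}\le\frac nd\le\frac{(t\sqrt d)^{\ell-2}}{D^{17}},\qquad n\tau\le(1-\epsilon)d .$$
They imply $\tau\le D^{-17}$ and $\theta\le2\tau\le1$. They also imply that each of
$$\frac{n\theta^2}d,\qquad \frac n{d(t\sqrt d)^{\ell-2}},\qquad \frac1{t\sqrt d} \tag{11}$$
is at most $4D^{-17}$, and that $D\le\sqrt d$.

With probability $1-o(1)$ we have $n_R\le(1-\epsilon/2)d$, and this event is independent of $Y$. On this event we condition as in Lemma 5. For large $d$ we have $q-D\ge\epsilon d/4$, so $(q)_e\ge(\epsilon d/4)^e$ for $e\le D$.

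Consider a multigraph with $\kappa_\alpha\ne0$ and parameters $e,v,v_2$ as in Lemma 7. Its other $v'=v-v_2$ inner vertices have degree at least $\ell$. By connectivity, at least one half-edge meets a root. Hence
$$k:=2e-2v_2-\ell v'\ge1,\qquad v\le e-1,\qquad v_2+v'+k\ge e/2 .$$
For each $e$ there are at most $e^2$ pairs $(v_2,v')$. For each pair there are at most $n^v(v+2)^{2e}\le n^v(4D)^{2e}$ multigraphs. By (11),
$$n^v\theta^{2v_2}t^{2v-2e}d^{-e}=\Big(\frac{n\theta^2}d\Big)^{v_2}\Big(\frac n{d(t\sqrt d)^{\ell-2}}\Big)^{v'}\Big(\frac1{t\sqrt d}\Big)^k\le(4D^{-17})^{e/2}.$$
Lemma 7 now gives
$$\sum_{|\alpha|\le D}\frac{\kappa_\alpha^2}{\alpha!\,(q)_{|\alpha|}}\le\mathbb EY^2\sum_{e\ge1}e^2\Big(\frac{8\,(4D)^8}{\epsilon\,D^{17/2}}\Big)^e=O(D^{-1/2})\,\mathbb EY^2 .$$
By Lemma 1, the conditional moments satisfy $(\mathbb E[Yf])^2\le o(1)\,\mathbb Ef^2\,\mathbb EY^2$. Therefore the conditional risk is
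$$\mathbb EY^2-2\,\mathbb E[Yf]+\mathbb Ef^2\ge(1-o(1))\,\mathbb EY^2 .$$
This bound is uniform over the conditioning. Averaging, and bounding the risk below by zero on the exceptional event, proves (2). $\square$

### B.5. Proof of Corollary 3

An estimator may ignore samples, so it suffices to treat the largest $n$.

For part 1, apply Theorem 2 with $\epsilon=1/2$ and $n=\lfloor n^*/D^{17}\rfloor$.

For part 2, apply its balanced case with $n=\lfloor(1-\epsilon)d^{1+\gamma}\rfloor$. Since $\pi_2\ge1/4$, the hypotheses hold for large $d$ whenever $17c<\min\{\gamma,1-\gamma\}$. $\square$

## Appendix C. Additional Proofs

**Lemma 8.** *Let $a,b$ be possibly dependent random vectors of dimension at most $d^2$, with*
$$\|\mathbb Eaa^\top\|\le\alpha,\quad \|\mathbb Ebb^\top\|\le\beta,\quad \big\|\,\|a\|\,\big\|_{\psi_1}\le\sqrt{\alpha d},\quad \big\|\,\|b\|\,\big\|_{\psi_1}\le\sqrt{\beta d}.$$
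*For $d\le n\le d^3$ independent copies $(a_i,b_i)$ and $L=\log d$,*
$$\mathbb E\Big\|\frac1n\sum_ia_ib_i^\top-\mathbb Eab^\top\Big\|\le CL^3\sqrt{\frac{\alpha\beta d}n}.$$

**Proof.** By scaling, assume $\alpha=\beta=1$. Let $B_i=a_ib_i^\top-\mathbb Eab^\top$. For independent centered matrices with dimensions at most $d^2$, Theorem I of [20] gives
$$\mathbb E\Big\|\sum_iB_i\Big\|\le C\sqrt{Lv}+CL\big(\mathbb E\max_i\|B_i\|^2\big)^{1/2},$$
where $v=\max\{\|\sum_i\mathbb EB_iB_i^\top\|,\|\sum_i\mathbb EB_i^\top B_i\|\}$.

Split according to whether $\|b\|\le CL\sqrt d$, an event that fails with probability at most $d^{-10}$. By Cauchy–Schwarz on the complement,
$$\mathbb EB_iB_i^\top\preceq\mathbb E\big[\|b\|^2aa^\top\big]\preceq(CL^2d+1)I .$$
The same bound holds with $a$ and $b$ exchanged, so $v\le CnL^2d$. The $\psi_1$ bounds give $(\mathbb E\max_i\|B_i\|^2)^{1/2}\le CL^2d$. Dividing by $n$ and using $d/n\le\sqrt{d/n}$ proves the lemma. $\square$
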